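# The Exact Inconsistency of Batch-to-Online Learning under the Random-Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how often an online learner must change its solution to attain low $\epsilon$-approximate regret in the random-order model. The answer is exactly $k$ times for $(k,z)$-clustering, $k$ times for rank-$k$ matrix approximation, and $d$ times for regression in $\mathbb R^d$. With this many changes, the regret can be bounded independently of the horizon $n$. With any smaller number $s$ of changes, the optimal regret is $\Theta(n^{1/(s+1)})$. Earlier guarantees of Dong and Yoshida were of order $\log^2 n$ for both the regret and the number of changes. The upper bounds come from one transformation, which accepts any offline $(1+\epsilon)$-approximation algorithm and requires no stability from it. The transformation also covers every problem in the standard sensitivity-sampling framework, where the number of changes is at most the total sensitivity, rounded up.

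## 1 Introduction

In the random-order model, an adversary fixes $n$ data points and the learner meets them in a uniformly random order. Dong and Yoshida (2023) showed how to turn offline approximation algorithms of low average sensitivity into online algorithms for this model. For clustering, matrix approximation and regression, they obtained polylogarithmic bounds on two quantities. One is the $\epsilon$-approximate regret, the excess of the learner's loss over $1+\epsilon$ times the optimum. The other is the inconsistency, the number of times the solution changes.

Their two bounds coincide, because both are sums of average sensitivities. We ask whether the quantities are really tied together: *what is the least inconsistency compatible with polylogarithmic approximate regret?*

One might expect the answer to grow with $n$, since a small and distant cluster can first appear at any time. We show that it depends on neither $n$ nor $\epsilon$. Each of the three problems has a threshold $r$. As the number of allowed changes runs through $0,1,\dots,r-1,r$, the exponent of $n$ in the optimal regret runs through
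$$1,\quad \tfrac12,\quad \dots,\quad \tfrac1r,\quad 0 .$$

| Problem | Regret and inconsistency in Dong and Yoshida (2023) | Changes here (optimal) | Regret here |
|---|---|---|---|
| $(k,z)$-clustering | $O(\epsilon^{-5z-15}k^5\log n\log\frac{kn}\epsilon)$ | $k$ | $\mathrm{poly}(k/\epsilon)$ |
| Rank-$k$ approximation | $O(\epsilon^{-2}k\log n\log\frac{kn}\epsilon)$ | $k$ | $\mathrm{poly}(k/\epsilon)$ |
| Regression | $O(\epsilon^{-2}d\log n\log\frac{dn}\epsilon)$ | $d$ | $\mathrm{poly}(d/\epsilon)$ |

Our bound on the number of changes holds on every run, and the lower bound holds even for its expectation. The polynomials in the last column have high degree and are not optimized, so the improvement in regret concerns the dependence on $n$.

The algorithm keeps its solution until that solution has accumulated a fixed amount of loss, and then retrains. After the $r$-th retraining it stops for good. This may happen when it has seen a vanishing fraction of the input. Nevertheless, the last solution is a $(1+\epsilon)$-approximation for the *whole* input in expectation.

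The reason is that a uniform sample represents all points whose sensitivity is below a level determined by the sample size. If a retrained solution is still far from optimal, its loss lies on points of higher sensitivity. Successive poor solutions therefore have their losses on disjoint layers of the data. The problem has room for only $r$ such layers, and once they are found, the points outside them no longer matter.

## 2 Related Works

**Random-order online learning.** Garber et al. (2020) and Sherman et al. (2021) studied convex optimization in this model. We borrow from the latter the idea of simulating independent samples by replaying old points. Sakaue and Yoshida (2026) extended the transformation of Dong and Yoshida (2023) to small-loss regret bounds, with an algorithm that retrains in every round. For convex losses, Sakaue (2026) obtained horizon-free small-loss bounds even in adversarial order. These give smaller regret than ours for regression, but do not limit the number of changes.

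**Consistent algorithms.** Lattanzi and Vassilvitskii (2017), Fichtenberger et al. (2021), Yoshida and Ito (2022), and Woodruff and Zhou (2026) maintain a good solution for every prefix of the input. Their bounds grow with $n$, and in adversarial order this is unavoidable. Moshkovitz (2021) showed that a number of centers independent of $n$ suffices for constant-factor no-substitution clustering in random order when $n$ is known. That model allows more than $k$ centers and evaluates only the final set.

**Learning with limited switching.** Altschuler and Talwar (2018) and Sherman and Koren (2021) studied switching budgets for the usual regret. On stochastic data, standard schedules use $O(\log n)$ switches, or $O(\log\log n)$ for regret of order $\sqrt n$ (Cesa-Bianchi et al., 2013). Simchi-Levi and Xu (2019) found that the regret exponent of stochastic bandits falls in steps as the budget grows. Kong et al. (2021) used sensitivity scores to obtain polylogarithmic switching in reinforcement learning.

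**Sensitivity sampling.** We use the framework of Langberg and Schulman (2010) and Feldman and Langberg (2011). We also use projection onto a fixed solution (Varadarajan and Xiao, 2012) and Auerbach bases (Dasgupta et al., 2009). That uniform sampling misses only a few important rows is a theme of Cohen et al. (2015). Our count of layers resembles the count of rounds in the linear programming algorithm of Clarkson (1995), and the eluder dimension of Russo and Van Roy (2013). Sampling until a sum reaches a threshold is the stopping rule of Dagum et al. (2000).

## 3 Preliminaries

We fix a real $z\ge1$. Constants may depend on $z$, and on nothing else unless stated. The Euclidean norm is $|\cdot|$. A *weighted set* is a finitely supported nonnegative measure $\mu$. We write $\mu(f)=\sum_x\mu(x)f(x)$, and $\mu|_A$ for the restriction of $\mu$ to $A$.

### 3.1 Offline learning

A problem is given by a loss $\ell:\Theta\times\mathcal X\to[0,1]$. For a weighted set $\mu$, let
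$$\ell(\theta,\mu)=\mu(\ell(\theta,\cdot)),\qquad \|\theta\|_\mu=\ell(\theta,\mu)^{1/z}.$$
We assume that $\ell(\cdot,\mu)$ attains its minimum. A randomized algorithm $\mathcal A$ is *$\alpha$-approximate* if $\mathbb E\,\ell(\mathcal A(\mu),\mu)\le\alpha\min_\theta\ell(\theta,\mu)$ for every $\mu$.

### 3.2 Online learning in random order

A multiset $X$ of $n$ points arrives in a uniformly random order $x_1,\dots,x_n$. The learner knows $n$ and outputs $\theta_t$ before it sees $x_t$. With $\mathrm{OPT}=\min_\theta\sum_t\ell(\theta,x_t)$, define
$$\mathrm{Regret}_\epsilon(n)=\mathbb E\sum_{t=1}^n\ell(\theta_t,x_t)-(1+\epsilon)\mathrm{OPT},\qquad \mathrm{Inconsistency}(n)=\mathbb E\sum_{t=1}^{n-1}\mathbb I\{\theta_t\ne\theta_{t+1}\}.$$

### 3.3 Two conditions on the loss

The first condition says that uniform sampling works on points of low sensitivity. For a distribution $P$, let $P_m$ be the empirical distribution of $m$ independent samples from $P$.

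**Definition 3.1.** Let $S\ge1$ and $M:(0,1)\to[1,\infty)$. The loss is *$(S,M)$-samplable* if every finitely supported distribution $P$ admits a function $\sigma\ge0$ on its support with the following properties.

1. $P(\sigma)\le S$, and $\ell(\theta,x)\le\sigma(x)\ell(\theta,P)$ for all $\theta$ and $x$.
2. For all $\eta\in(0,1)$, $u>0$ and $m\ge M(\eta)u$, we have $\mathbb EZ_m(u)\le\eta$, where
$$Z_m(u)=\sup_{\theta:\,\ell(\theta,P)>0}\frac{\bigl|(P_m-P)\bigl(\ell(\theta,\cdot)\,\mathbb I\{\sigma\le u\}\bigr)\bigr|}{\ell(\theta,P)}.$$

The second condition concerns $r$ solutions, each of which has nearly all its loss on its own part of the data. It says that these $r$ parts then control the loss on the rest.

**Definition 3.2.** The loss satisfies the *rank-$r$ condition* if the following holds. Let $\mu_1,\dots,\mu_{r+1}$ be weighted sets, and put $\mu'=\mu_1+\dots+\mu_r$ and $\mu=\mu'+\mu_{r+1}$. Let $0<\zeta\le1/(8r)$. Suppose that $h_1,\dots,h_r,\phi\in\Theta$ satisfy $\|h_j\|_{\mu_j}>0$ and
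$$\max\{\|h_j\|_{\mu-\mu_j},\ \|\phi\|_\mu\}\le\zeta\,\|h_j\|_{\mu_j}\qquad(1\le j\le r).\tag{1}$$
Then every $\psi\in\Theta$ satisfies
$$\|\psi\|_{\mu_{r+1}}\le\|\phi\|_{\mu_{r+1}}+8r\zeta\,\bigl(\|\psi\|_{\mu'}+\|\phi\|_{\mu'}\bigr).\tag{2}$$

## 4 Batch-to-Online Transformation with a Fixed Number of Changes

This section proves the following theorem.

**Theorem 4.1.** *There are constants $c,c'>0$ for which the following holds. Let $\ell$ be $(S,M)$-samplable and satisfy the rank-$r$ condition. Let $\epsilon\in(0,1)$, let $\mathcal A$ be $(1+c\epsilon)$-approximate, and put*
$$\eta=c'(\epsilon/r)^z,\qquad \Phi=\frac{rS}{\eta^2}\Bigl(M(\eta/8)+\frac{r\log(2r/\epsilon)}{\eta^2}\Bigr).$$
*For $1\le s\le r$, Algorithm 1 with suitable parameters changes its solution at most $s$ times and attains*
$$\mathrm{Regret}_\epsilon(n)\le\begin{cases}O(\Phi)&\text{if }s=r,\\ O(\Phi\, n^{1/(s+1)})&\text{if }s<r.\end{cases}$$

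> **Algorithm 1: Retraining on accumulated loss**
>
> **Input:** offline algorithm $\mathcal A$, budget $s$, threshold $B$, weight $\gamma$.
>
> Choose $h_1\in\Theta$ arbitrarily. Set $j=1$ and $t=0$. While $t<n$:
>
> 1. With probability $t/n$, draw $y$ uniformly from $x_1,\dots,x_t$. Otherwise, output $\theta_{t+1}=h_j$, receive $y=x_{t+1}$, and increase $t$ by one.
> 2. If $j\le s$, append $y$ to block $j$.
> 3. If $j\le s$ and the total loss of $h_j$ on block $j$ is at least $B$, let $\tau_j$ be the empirical distribution of the block. Set $\nu_j=\tau_j+\gamma\sum_{i<j}\tau_i$ and $h_{j+1}=\mathcal A(\nu_j)$, and increase $j$ by one.

The algorithm makes at most $s$ calls to $\mathcal A$ and runs for $O(n\log n)$ iterations in expectation. It computes no sensitivities.

**Parameters.** We take $\epsilon\le1/20$ and a $(1+\epsilon)$-approximate $\mathcal A$, and we compete with $(1+O(\epsilon))\mathrm{OPT}$. Rescaling $\epsilon$ then gives the theorem. Let $c_0$ be a small constant and $c_1$ a large one. Set
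$$\eta=c_0(\epsilon/r)^z,\qquad\gamma=\epsilon/r,\qquad q=3r+3,\qquad p=q+6+\log_2(1/\delta),$$
$$B_0=c_1S\bigl(M(\eta/8)+p/\eta^2\bigr),\qquad B=B_0/\kappa.$$
The numbers $\kappa\in(0,\eta^2]$ and $\delta\in(0,1)$ are chosen in the proof.

**Notation.** Let $P$ be the uniform distribution on $X$, and let $\sigma$ be as in Definition 3.1. Let $\theta^*$ minimize $\ell(\cdot,P)$, and put $R^*=\ell(\theta^*,P)=\mathrm{OPT}/n$ and $C_j=\ell(h_j,P)$.

Given the past, the next point $y$ equals each of the $n$ elements of $X$ with probability $1/n$. The points $y$ are therefore independent samples from $P$. For the analysis, we let the loop continue after $t=n$. A block $j$ that has started is then completed almost surely if $C_j>0$, and never if $C_j=0$.

For $w\in\{1,2,4,\dots\}$, define the heavy set $H_j(w)=\{\sigma>4S/(\kappa wC_j)\}$, and let $L_j(w)$ be its complement. Markov's inequality gives
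$$P(H_j(w))\le\kappa wC_j/4.\tag{3}$$
Block $j$ is *$w$-regular* if

- **(R1)** $\ell(h_j,\tau_j)\ge C_j/(4w)$;
- **(R2)** $\tau_j(H_j(w))\le\kappa wC_j$;
- **(R3)** $\bigl|\ell(\theta,\tau_j|_{L_j(w)})-\ell(\theta,P|_{L_j(w)})\bigr|\le\eta\,\ell(\theta,P)$ for all $\theta$.

Let $W_j$ be the least such $w$, and write $H_j=H_j(W_j)$ and $L_j=L_j(W_j)$. Finally, put
$$Y_j=\ell(h_{j+1},\nu_j),\qquad \Delta_j=\bigl(Y_j-\ell(\theta^*,\tau_j)\bigr)_+,$$
$$D_j=\bigl[\ell(h_{j+1},P|_{H_j})-\ell(\theta^*,P|_{H_j})\bigr]+\bigl[\ell(\theta^*,\tau_j|_{H_j})-\ell(h_{j+1},\tau_j|_{H_j})\bigr].$$
Thus $D_j$ is the error caused by heavy points. If block $j$ is never completed, we set $\tau_j,W_j,Y_j,\Delta_j,D_j$ and $C_{j+1}$ to zero.

We need four lemmas, proved in Appendix A. The first says that blocks are usually $1$-regular, even when we bias towards blocks containing a given point.

**Lemma 4.2.** *Conditionally on the history before block $j$, every $f\ge0$ satisfies*
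$$\mathbb E[\tau_j(f)W_j^q]\le5P(f),\qquad\mathbb E[\tau_j(f)W_j^q\,\mathbb I\{W_j>1\}]\le\delta P(f).$$

The second describes one retraining.

**Lemma 4.3.** *If block $j$ is completed, then*
$$\ell(h_{j+1},P|_{L_j})\le Y_j+\eta C_{j+1},\tag{4}$$
$$C_{j+1}\le2Y_j+\kappa W_jC_j/2,\tag{5}$$
$$(1-2\eta)C_{j+1}\le R^*+\Delta_j+D_j,\qquad D_j\le2\kappa W_jC_j.\tag{6}$$

The last two lemmas concern $s=r$ and use the rank condition. Put
$$W=\prod_{j=1}^rW_j,\qquad Y=R^*+\sum_{j=1}^r\bigl(Y_j+\ell(\theta^*,\tau_j)\bigr).$$

**Lemma 4.4.** *If $W=1$, then $D_r\le2\eta Y+\epsilon Y_r+3\epsilon C_{r+1}$.*

Irregular blocks occur with a probability that does not vanish as $n$ grows, and they may use up changes. The next lemma bounds the damage by a multiple of $Y$, with no additive term. It is the reason for keeping the old blocks in $\nu_j$.

**Lemma 4.5.** *We always have $C_{r+1}\le\Gamma W^qY$, where $\Gamma=(2r/\epsilon)^{O(r)}$ does not depend on $\delta$.*

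*Proof of Theorem 4.1.* The algorithm uses only $h_1,\dots,h_{s+1}$, in this order, so it makes at most $s$ changes. It loses at most $B+1$ during each block and at most $nC_{s+1}$ afterwards. Hence
$$\sum_t\ell(\theta_t,x_t)\le s(B+1)+nC_{s+1}.\tag{7}$$

Lemma 4.2 gives $\mathbb E\,\ell(\theta^*,\tau_j)\le5R^*$. Therefore $\mathbb E\,\ell(\theta^*,\nu_j)\le10R^*$ and $\mathbb EY_j\le20R^*$. For a completed block,
$$\Delta_j\le\bigl(Y_j-\min_\theta\ell(\theta,\nu_j)\bigr)+\gamma\sum_{i<j}\ell(\theta^*,\tau_i),$$
so $\mathbb E\Delta_j\le15\epsilon R^*$.

*Case $s<r$.* Take $\delta=1/2$ and $\kappa=\eta^2n^{-1/(s+1)}$. By (6) and Lemma 4.2 with $f=1$,
$$\mathbb EC_{j+1}\le(1+O(\epsilon))R^*+20\kappa\,\mathbb EC_j.$$
Since $C_1\le1$, we obtain $\mathbb EC_{s+1}\le(1+O(\epsilon))R^*+n^{-s/(s+1)}$. The claim follows from (7).

*Case $s=r$.* Take $\kappa=\eta^2$ and $\delta=\epsilon/(\Gamma r^25^{r+1})$, so that $p=O(r\log(2r/\epsilon))$. On the event $W=1$, Lemma 4.4 and (6) give
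$$(1-2\eta-3\epsilon)C_{r+1}\le R^*+\Delta_r+2\eta Y+\epsilon Y_r.$$
We have $\mathbb EY\le26rR^*$ and $\eta\le\epsilon/r$. Hence
$$\mathbb E[C_{r+1}\mathbb I\{W=1\}]\le(1+O(\epsilon))R^*.$$

On the event $W>1$, Lemma 4.5 gives
$$\mathbb E[C_{r+1}\mathbb I\{W>1\}]\le\Gamma\sum_{l=1}^r\mathbb E[YW^q\,\mathbb I\{W_l>1\}].$$
Fix $l$, expand $Y$, and integrate out the blocks in the order $r,r-1,\dots,1$ using Lemma 4.2. Block $l$ contributes a factor $\delta$, and every other block contributes a factor $5$. The term $R^*$ and each term $\ell(\theta^*,\tau_j)$ thus contribute at most $5^{r-1}\delta R^*$.

For a term $Y_j$, first integrate out the blocks after $j$, and then the randomness of the $j$-th call to $\mathcal A$. This replaces $Y_j$ by at most $2\ell(\theta^*,\nu_j)$, which is a combination of the $\ell(\theta^*,\tau_i)$, $i\le j$, with total coefficient at most $4$. The term therefore contributes at most $4\cdot5^{r-1}\delta R^*$. Summing over all terms and all $l$,
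$$\mathbb E[C_{r+1}\mathbb I\{W>1\}]\le\Gamma r^25^{r+1}\delta R^*=\epsilon R^*.$$

Finally, $C_{r+1}=0$ when $W=0$. Thus $n\,\mathbb EC_{r+1}\le(1+O(\epsilon))\mathrm{OPT}$, and (7) completes the proof. ∎

## 5 Verifying the Conditions via Sensitivity

We give criteria for the two conditions, with proofs in Appendix B. The *total sensitivity* of a weighted set $\mu$ is $\sum_x\mu(x)\sup_\theta\ell(\theta,x)/\ell(\theta,\mu)$, where $\theta$ ranges over the solutions with $\ell(\theta,\mu)>0$.

**Lemma 5.1.** *Each of the following implies the rank-$r$ condition.*

*(a) Every weighted set has total sensitivity at most $r$.*

*(b) For every $\phi\in\Theta$, there are vectors $a_x\in\mathbb R^r$ and matrices $T_\theta$ with $r$ columns such that, for all $\theta$ and $x$,*
$$\bigl|\ell(\theta,x)^{1/z}-|T_\theta a_x|\bigr|\le\ell(\phi,x)^{1/z}.$$

**Lemma 5.2.** *Let $G\ge1$. Suppose that every finitely supported $P$ admits a $\sigma$ that satisfies item 1 of Definition 3.1 and has the following property. For $\ell(\theta,P)>0$, define*
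$$g_\theta(x)=\Bigl(\frac{\ell(\theta,x)}{\sigma(x)\ell(\theta,P)}\Bigr)^{2/z}\in[0,1],\qquad\text{with }0/0=0.$$
*Then for all $y_1,\dots,y_m$ in the support of $P$ and independent uniform signs $\xi_i$,*
$$\mathbb E\sup_\theta\sum_i\xi_i\sigma(y_i)g_\theta(y_i)\le G\Bigl(\sum_i\sigma(y_i)^2\Bigr)^{1/2}.\tag{8}$$
*Under this assumption, $\ell$ is $(S,M)$-samplable with $M(\eta)=O(G^2S^3/\eta^4)$. In Theorem 4.1, this gives $\Phi=O(rG^2S^4(r/\epsilon)^{6z})$.*

These criteria cover the usual assumptions for constructing coresets.

**Corollary 5.3.** *Suppose that every weighted set has total sensitivity at most $S$. Suppose also that, for every $\omega:\mathcal X\to\mathbb R_+$, the sets $\{x:\omega(x)\ell(\theta,x)>t\}$ with $\theta\in\Theta$ and $t\ge0$ have VC dimension at most $D$. Then $\lceil S\rceil$ changes suffice for $\mathrm{Regret}_\epsilon(n)\le\mathrm{poly}(S,D,1/\epsilon)$.*

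## 6 Lower Bounds

We say that a problem *has $r$ free points* if there are independent random points $\omega_1,\dots,\omega_r\in\mathcal X$ with two properties:

- Almost surely, some $\theta$ has zero loss on all of them.
- For each $j$, $\sup_\theta\Pr[\ell(\theta,\omega_j)\le a]\to0$ as $a\downarrow0$.

**Theorem 6.1.** *Suppose that the problem has $r$ free points. Let $0\le s<r$ be an integer and let $\delta\in(0,1]$. Every algorithm with $\mathrm{Inconsistency}(n)\le s+1-\delta$ on all inputs has expected loss $\Omega(n^{1/(s+1)})$ on some input with $\mathrm{OPT}=0$. The constant depends only on the problem and $\delta$.*

Since $\mathrm{OPT}=0$, this bounds $\mathrm{Regret}_\epsilon(n)$ from below for every $\epsilon$. In particular, polylogarithmic regret forces inconsistency at least $r-o(1)$.

The random order is also essential to Theorem 4.1.

**Proposition 6.2.** *Consider $(1,z)$-clustering, as defined in Section 7, with the order chosen by an oblivious adversary. For $\epsilon\le1$, every algorithm whose inconsistency is bounded by a constant has $\mathrm{Regret}_\epsilon(n)=\Omega(n)$.*

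Both proofs are in Appendix C.

## 7 Online $(k,z)$-Clustering

### 7.1 Problem setup

Points and centers lie in the ball of radius $1/2$ in $\mathbb R^d$. A solution $\theta$ consists of $k$ centers, and $\ell(\theta,x)=\min_{c\in\theta}|x-c|^z$.

### 7.2 Method and results

We run Algorithm 1 with any approximation scheme for weighted clustering. The proofs for this section and the next two are in Appendix D.

**Theorem 7.1.** *For every $\epsilon\in(0,1)$, at most $k$ changes suffice for $\mathrm{Regret}_\epsilon(n)\le O(k^9(k/\epsilon)^{6z})$. For fixed $k,d,\epsilon$ and an integer $0\le s<k$, the optimal worst-case regret subject to $\mathrm{Inconsistency}(n)\le s$ is $\Theta(n^{1/(s+1)})$.*

**Remark 7.1.** Like the bound of Dong and Yoshida (2023), the upper bound is independent of $d$. One change may move all $k$ centers, so at most $k^2$ centers are replaced over the whole run.

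## 8 Online Low-Rank Matrix Approximation

### 8.1 Problem setup

The columns $x$ of the matrix lie in the unit ball of $\mathbb R^d$, and $k<d$. A solution is a matrix $\mathbf Z\in\mathbb R^{d\times k}$ with orthonormal columns, and $\ell(\mathbf Z,x)=|x-\mathbf Z\mathbf Z^\top x|^z$. The loss of Dong and Yoshida (2023) has $z=1$, and principal component analysis has $z=2$.

### 8.2 Method and results

**Theorem 8.1.** *For every $\epsilon\in(0,1)$, at most $k$ changes suffice for $\mathrm{Regret}_\epsilon(n)\le O(k^{4z+3}(k/\epsilon)^{6z})$. For fixed $k,d,\epsilon$ and an integer $0\le s<k$, the optimal worst-case regret subject to $\mathrm{Inconsistency}(n)\le s$ is $\Theta(n^{1/(s+1)})$.*

**Remark 8.1.** For $z=2$, the offline algorithm is a singular value decomposition. Algorithm 1 computes at most $k$ of them in total.

## 9 Online Regression

A data point is a pair $(a,b)\in\mathbb R^d\times\mathbb R$ with $|a|\le1$ and $|b|\le1/2$. A solution is a vector $\theta$ with $|\theta|\le1/2$, and its loss is $|a^\top\theta-b|^z$. The offline problem is convex.

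**Theorem 9.1.** *For every $\epsilon\in(0,1)$, at most $d$ changes suffice for $\mathrm{Regret}_\epsilon(n)\le O(d^{4z+3}(d/\epsilon)^{6z})$. For fixed $d,\epsilon$ and an integer $0\le s<d$, the optimal worst-case regret subject to $\mathrm{Inconsistency}(n)\le s$ is $\Theta(n^{1/(s+1)})$.*

**Remark 9.1.** The threshold is $d$ for every $z$, although the total sensitivity can be of order $d^{z/2}$ when $z>2$.

## 10 Conclusion

In the random-order model, low approximate regret for clustering, matrix approximation and regression requires exactly $k$, $k$ and $d$ changes. One retraining rule attains these thresholds with regret independent of the horizon. It also attains the optimal power of $n$ for every smaller budget. The best dependence of the regret on $r$ and $\epsilon$ at the threshold remains open.

## A Proofs for Section 4

We use two published facts.

- **Reverse submartingales** (van der Vaart and Wellner, 1996, Lemma 2.4.5). For a bounded class of functions $g$, the sequence $\sup_g|(P_m-P)(g)|$ is a reverse submartingale in $m$. Each $P_m(g)$ is a reverse martingale. By Doob's inequality, a tail bound obtained from the moment generating function at $m_0$ therefore holds for the supremum over $m\ge m_0$.
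- **Bousquet's inequality** (Boucheron et al., 2013, Theorem 12.5). Let $U=\sup_f|\sum_{i\le m}f(y_i)|$, where the $y_i$ are i.i.d. and each $f$ has mean zero, variance at most $v$, and $|f|\le1$. Then $\log\mathbb Ee^{t(U-\mathbb EU)}\le(mv+2\mathbb EU)(e^t-t-1)$ for $t\ge0$.

All our distributions have finite support, so no measurability issue arises.

### Proof of Lemma 4.2

We drop the index $j$ and assume $C>0$. The length of a block depends on its contents. To handle this, we define good sequences that give a regular block after any one point is inserted.

**Good sequences.** Let $\mathbf y=(y_1,y_2,\dots)$ be i.i.d. from $P$, with empirical distributions $P_m$. Let $N^-$ and $N^+$ be the first times that the cumulative loss of $h$ on $\mathbf y$ reaches $B-1$ and $B$, respectively. Put
$$m_w=\Bigl\lceil\frac B{2\sqrt w\,C}\Bigr\rceil,\qquad u_w=\frac{4S}{\kappa wC},\qquad\text{so that}\qquad\frac{m_w}{u_w}\ge\frac{\sqrt w\,B_0}{8S}.$$
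Call $\mathbf y$ *$w$-good* if

1. $N^-\ge m_w$;
2. $N^+\le2\sqrt w\,B/C$;
3. $P_m(H(w))\le\kappa wC/2$ for all $m\ge m_w$;
4. $Z_m(u_w)\le\eta/2$ for all $m\ge m_w$.

We bound the probability that each item fails.

For item 1, the first $m_w-1$ losses have expected sum at most $\rho(B-1)$, where $\rho=2/(3\sqrt w)$. By the Chernoff bound, their sum reaches $B-1$ with probability at most $(\rho e^{1-\rho})^{B-1}\le(2w)^{-\Omega(B)}$.

For item 2, the first $\lfloor2\sqrt wB/C\rfloor$ losses have expected sum at least $\frac32\sqrt wB$. Their sum is below $B$ with probability $e^{-\Omega(\sqrt wB)}$.

For item 3, use (3) and the maximal form of the Chernoff bound. The failure probability is at most $\exp(-m_w\kappa wC/12)\le\exp(-\sqrt wB_0/24)$.

For item 4, write $m=m_w$ and $u=u_w$. Since $m/u\ge M(\eta/8)$, we have $\mathbb EZ_m(u)\le\eta/8$. Each function $g=\ell(\theta,\cdot)\mathbb I\{\sigma\le u\}/\ell(\theta,P)$ takes values in $[0,u]$ and has $P(g^2)\le u$. Bousquet's inequality for the functions $(g-P(g))/u$ gives
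$$\log\mathbb E\exp\Bigl(\frac{tm}u\bigl(Z_m(u)-\mathbb EZ_m(u)\bigr)\Bigr)\le\frac{2mt^2}u\qquad(0\le t\le1).$$
Take $t=\eta/16$ and apply Doob's inequality. Item 4 fails with probability at most $\exp(-\eta^2m/(64u))$.

For large $c_1$, each of these four probabilities is at most $(2w)^{-p}$. Let $V$ be the least $w\in\{1,2,4,\dots\}$ for which $\mathbf y$ is $w$-good. Then $\Pr[V=2^i]\le4\cdot2^{-ip}$ for $i\ge1$, and
$$\mathbb E[V^{q+1}\mathbb I\{V>1\}]\le8\cdot2^{q+1-p}=\delta/4.\tag{9}$$

**Inserting a point.** Insert an arbitrary point $x\in X$ into $\mathbf y$ at position $t$, and form the block of the new sequence. This block contains position $t$ exactly when $t\le N^+$. In that case it consists of $x$ and $y_1,\dots,y_m$ for some $N^-\le m\le N^+$, because $0\le\ell(h,x)\le1$.

If $\mathbf y$ is $w$-good, then this block is $w$-regular:

- (R1) holds because $\ell(h,\tau)\ge B/(N^++1)\ge C/(4w)$.
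- (R2) holds because $\tau(H(w))\le P_m(H(w))+1/m$ and $1/m\le\kappa wC/2$.
- (R3) holds because $|\tau(g)-P_m(g)|\le u_w/m\le\eta/2$ for each $g$ as above.

Hence $W\le V$ for this block. We also have $N^+/N^-\le4V$.

**Conclusion.** Let $F\ge0$ be nondecreasing. Expand $\tau(f)$ as a sum over positions $t$. In the $t$-th term, regard the sample at position $t$ as an independent point $x\sim P$ inserted into the remaining sequence $\mathbf y$. This gives
$$\mathbb E[\tau(f)F(W)]\le\sum_{t\ge1}\mathbb E_{x,\mathbf y}\Bigl[\frac{f(x)\,\mathbb I\{t\le N^+\}\,F(V)}{N^-}\Bigr]\le4P(f)\,\mathbb E[VF(V)].$$
Apply (9) with $F(w)=w^q$ and with $F(w)=w^q\,\mathbb I\{w>1\}$. ∎

### Proof of Lemma 4.3

Inequality (4) follows from (R3) and $\ell(h_{j+1},\tau_j)\le Y_j$. Adding the loss on $H_j$ and using (3) gives $(1-\eta)C_{j+1}\le Y_j+\kappa W_jC_j/4$, which implies (5).

Next, split $C_{j+1}-R^*$ into its parts on $L_j$ and $H_j$, and apply (R3) to both $h_{j+1}$ and $\theta^*$. This yields
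$$C_{j+1}-R^*\le\ell(h_{j+1},\tau_j)-\ell(\theta^*,\tau_j)+D_j+\eta(C_{j+1}+R^*).$$
Since $R^*\le C_{j+1}$, the first part of (6) follows. The second part follows from $D_j\le P(H_j)+\tau_j(H_j)$, (3) and (R2). ∎

### Proof of Lemma 4.4

If $C_r\le Y/\eta$, then (6) gives $D_r\le2\kappa Y/\eta\le2\eta Y$. So assume $Y<\eta C_r$.

Whenever $Y<\eta C_{j+1}$, inequality (5) implies $C_{j+1}\le\kappa C_j$. By backward induction,
$$C_1\ge\dots\ge C_r>Y/\eta.$$
Inequality (5) also gives $C_{r+1}\le3\eta C_r$.

Since every $W_j$ equals $1$, the light sets are nested: $L_1\subseteq\dots\subseteq L_r$. Put $L_0=\emptyset$ and $\mu_j=P|_{L_j\setminus L_{j-1}}$ for $j\le r$. By (4) for block $j-1$ and (3) for block $j$,
$$\ell(h_j,P-\mu_j)=\ell(h_j,P|_{L_{j-1}})+\ell(h_j,P|_{H_j})\le3\eta C_j.$$
In particular, $\ell(h_j,\mu_j)\ge C_j/2$.

Let $\mu_{r+1}$ be either $P|_{H_r}$ or $\tau_r|_{H_r}$. In both cases its total mass is at most $\kappa C_r\le\eta C_j$. Let $(\phi,\psi)$ be $(\theta^*,h_{r+1})$ or $(h_{r+1},\theta^*)$. Since $\mu'\le P$ and losses are at most $1$,
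$$\ell(h_j,\mu-\mu_j)\le4\eta C_j,\qquad\ell(\phi,\mu)\le C_{r+1}+\eta C_j\le4\eta C_j.$$
Thus (1) holds with $\zeta=(8\eta)^{1/z}\le1/(8r)$, and (2) gives
$$\|\psi\|_{\mu_{r+1}}\le\|\phi\|_{\mu_{r+1}}+16r\zeta\,C_{r+1}^{1/z}.$$
By convexity, $(a+b)^z\le(1+\epsilon)a^z+(2z/\epsilon)^{z-1}b^z$ for $a,b\ge0$. Also $(16r\zeta)^z=8\cdot16^zc_0\epsilon^z$. For small $c_0$, we conclude that
$$\ell(\psi,\mu_{r+1})-\ell(\phi,\mu_{r+1})\le\epsilon\,\ell(\phi,\mu_{r+1})+\epsilon C_{r+1}.$$

With $\phi=\theta^*$ and $\mu_{r+1}=P|_{H_r}$, this bounds the first bracket of $D_r$ by $2\epsilon C_{r+1}$. With $\phi=h_{r+1}$ and $\mu_{r+1}=\tau_r|_{H_r}$, it bounds the second by $\epsilon Y_r+\epsilon C_{r+1}$. ∎

### Proof of Lemma 4.5

We may assume that all $r$ blocks are completed. By (5), $C_{j+1}\le2Y+W_jC_j/2$. Induction on $i$ gives
$$C_i\le W_j\cdots W_{i-1}(4Y+C_j)\le W(4Y+C_j)\qquad(j\le i\le r+1).\tag{10}$$
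Put
$$\beta=(8r)^{-z},\qquad\Lambda=112W^3/\beta,\qquad K=8W\Lambda^r/(\gamma\beta).$$
If $C_j\le KY$ for some $j\le r$, then (10) gives $C_{r+1}\le5WKY$, which has the required form.

Otherwise $C_j>KY\ge Y$ for all $j\le r$, so $C_i\le5WC_j$ for $i\ge j$. For $j<i\le r$, (R2) and (R3) then give
$$\ell(h_j,\tau_i)\le2C_j+\kappa W_iC_i\le7W^2C_j.$$
Set $\mu_i=\Lambda^{-i}\tau_i$ for $i\le r$ and $\mu_{r+1}=\Lambda^{-r-1}P$. By (R1),
$$b_j:=\ell(h_j,\mu_j)\ge\Lambda^{-j}C_j/(4W)>0.$$
The later parts carry little of the loss of $h_j$, because their weights are small:
$$\sum_{i>j}\ell(h_j,\mu_i)\le14W^2\Lambda^{-j-1}C_j\le\beta b_j/2.$$
So do the earlier parts, because $h_j$ was trained on them:
$$\sum_{i<j}\ell(h_j,\mu_i)\le Y/\gamma\le C_j/(K\gamma)\le\beta b_j/2.$$
Moreover, $\ell(\theta^*,\mu)\le Y\le\beta b_j$. Hence (1) holds with $\phi=\theta^*$ and $\zeta=1/(8r)$.

Apply (2) to $\psi=h_{r+1}$, which satisfies $\ell(\psi,\mu')\le Y/\gamma$. We obtain $C_{r+1}\le3^z\Lambda^{r+1}Y/\gamma$. In both cases the exponent of $W$ is at most $3r+3=q$. ∎

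## B Proofs for Section 5

### Proof of Lemma 5.1

Assume (1).

(a) We may assume $\ell(\psi,\mu)>0$. Bound the sensitivities from below by using $h_j$ on $\mu_j$ and $\psi$ on $\mu_{r+1}$. This gives
$$r\ge\sum_{j\le r}\frac{\ell(h_j,\mu_j)}{\ell(h_j,\mu)}+\frac{\ell(\psi,\mu_{r+1})}{\ell(\psi,\mu)}\ge r(1-\zeta^z)+\frac{\ell(\psi,\mu_{r+1})}{\ell(\psi,\mu)}.$$
Since $r\zeta^z\le1/8$, we obtain $\ell(\psi,\mu_{r+1})\le2r\zeta^z\ell(\psi,\mu')$, which implies (2).

(b) For a matrix $T$ with $r$ columns, put $[T]_\nu=(\sum_x\nu(x)|Ta_x|^z)^{1/z}$. Minkowski's inequality gives
$$\bigl|\,\|\theta\|_\nu-[T_\theta]_\nu\bigr|\le\|\phi\|_\nu.\tag{11}$$
Hence $[T_{h_j}]_{\mu-\mu_j}\le2\zeta\|h_j\|_{\mu_j}<4\zeta[T_{h_j}]_{\mu_j}$.

For a standard Gaussian vector $g$, we have $\mathbb E[g^\top T]_\nu^z=c_z[T]_\nu^z$, with $c_z>0$ independent of $T$ and $\nu$. So some $g^\top T_{h_j}$ satisfies the same strict inequality. After scaling, we obtain row vectors $v_j\in\mathbb R^r$ with
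$$[v_j]_{\mu_j}=1,\qquad[v_j]_{\mu-\mu_j}\le4\zeta.$$
Let $v=\sum_i\alpha_iv_i$, and let $j$ maximize $|\alpha_j|$. Then
$$[v]_{\mu'}\ge[v]_{\mu_j}\ge(1-4r\zeta)|\alpha_j|\ge|\alpha_j|/2,\qquad[v]_{\mu_{r+1}}\le4r\zeta|\alpha_j|.$$
The first inequality shows that the $v_i$ are linearly independent, so they span $\mathbb R^r$. Thus $[v]_{\mu_{r+1}}\le8r\zeta[v]_{\mu'}$ for every row vector $v$. Take $v=g^\top T_\psi$ and average the $z$-th powers over $g$. This gives $[T_\psi]_{\mu_{r+1}}\le8r\zeta[T_\psi]_{\mu'}$, and (11) yields (2). ∎

### Proof of Lemma 5.2

Fix a sample, and keep only its points with $\sigma\le u$. Write $\sigma_i=\sigma(y_i)$, and let $\|\sigma\|_1$ and $\|\sigma\|_2$ be the norms of the vector $(\sigma_i)$. Put $U_\theta=\sum_i\xi_i\sigma_ig_\theta(y_i)^{z/2}$.

For $\rho\in(0,1)$, the map $t\mapsto\max\{t,\rho^2\}^{z/2}$ is $(z/\rho)$-Lipschitz on $[0,1]$ and lies within $\rho$ of $t^{z/2}$. The contraction principle for Rademacher sums and (8) give
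$$\mathbb E_\xi\sup_\theta U_\theta\le\rho\|\sigma\|_1+(zG/\rho)\|\sigma\|_2.$$
By symmetry, $\mathbb E_\xi\sup_\theta|U_\theta|\le2\,\mathbb E_\xi\sup_\theta U_\theta+\|\sigma\|_2$. Over the sample, $\mathbb E\|\sigma\|_1\le mS$ and $\mathbb E\|\sigma\|_2\le\sqrt{muS}$. Symmetrization now gives
$$\mathbb EZ_m(u)\le\frac2m\,\mathbb E\sup_\theta|U_\theta|\le4\rho S+O(G/\rho)\sqrt{uS/m}.$$
Take $\rho=\eta/(8S)$ to obtain the bound on $M$. The bound on $\Phi$ follows because $r\log(2r/\epsilon)=O(\eta^{-2})$. ∎

### Proof of Corollary 5.3

Lemma 5.1(a) applies with $r=\lceil S\rceil$. Let $\sigma$ be the exact sensitivity function of $P$. Then $g_\theta=\int_0^1\mathbb I\{g_\theta>t\}\,dt$, and the sets $\{g_\theta>t\}$ have VC dimension at most $D$. Under every probability measure, such a family has $L_2$ covering numbers $(2/\rho)^{O(D)}$ at scale $\rho\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Dudley's entropy bound, for the measure proportional to $\sigma(y_i)^2$, gives (8) with $G=O(\sqrt D)$. Apply Lemma 5.2 and Theorem 4.1. ∎

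## C Proofs for Section 6

### Proof of Theorem 6.1

Put $\rho=\delta/(18(s+1)^2)$ and $m=\lfloor n^{1/(s+1)}\rfloor$, and let $n$ be so large that $\rho m\ge1$. Choose $a>0$ such that $\sup_\theta\Pr[\ell(\theta,\omega_j)\le a]\le\rho$ for all $j$.

The input has $m^{s+2-j}$ copies of $\omega_j$ for $2\le j\le s+1$. The remaining points, of which there are at least $m^{s+1}/2$, are copies of $\omega_1$. We call the copies of $\omega_j$ the points of *type $j$*. Almost surely $\mathrm{OPT}=0$.

Let $t_j$ be the first arrival time of type $j$, and put $t_{s+2}=n+1$. For each $j$, consider two events.

- *The first $\lceil\rho m\rceil$ arrivals of type at least $j$ all have type $j$.* Among the points of type at least $j$, a fraction at most $4/m$ has a larger type. So this event fails with probability at most $8\rho$.
- *$\ell(\theta_{t_j},\omega_j)>a$.* The solution $\theta_{t_j}$ is chosen before $\omega_j$ is seen and is independent of it. So this event fails with probability at most $\rho$.

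By Markov's inequality, the algorithm makes at most $s$ changes with probability at least $\delta/(s+1)$. With probability at least $\delta/(2(s+1))$, this happens together with all the events above.

In that case $t_1<\dots<t_{s+1}$, and the solution is constant on one of the $s+1$ intervals $[t_j,t_{j+1})$. That interval contains at least $\rho m$ points of type $j$, and each costs more than $a$. The expected loss is therefore at least $a\rho m\delta/(2(s+1))$. Some fixed choice of the $\omega_j$ with $\mathrm{OPT}=0$ attains this bound. ∎

### Proof of Proposition 6.2

Let the inconsistency be at most an integer $I\ge1$. Put $K=\lceil32\cdot8^z\rceil$ and $n_j=K^j\lfloor n/(2K^{2I})\rfloor$ for $j\le2I$. Let $\omega_1,\dots,\omega_{2I}$ be independent and uniform on a diameter of the ball. The sequence $X_J$ lists $n_j$ copies of $\omega_j$ for $j=1,\dots,J-1$, and then repeats $\omega_J$ to the end. Call the $n_J$ rounds that follow the first $n_1+\dots+n_{J-1}$ rounds *phase $J$*.

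On $X_{2I}$, some phase $J$ contains a change with probability at most $1/2$. The same holds on $X_J$, since the two sequences agree through that phase. With probability at least $3/4$, the center used at the start of the phase is at distance at least $1/8$ from $\omega_J$. So the expected loss on $X_J$ is at least $8^{-z}n_J/4$.

The center $\omega_J$ shows that $\mathrm{OPT}\le2n_J/K$. The regret is thus at least $8^{-z}n_J/8=\Omega(n)$, with a constant depending on $I$. ∎

## D Proofs for Sections 7–9

For each problem we verify Lemma 5.1(b), the hypothesis of Lemma 5.2, and the existence of $r$ free points. Theorems 4.1 and 6.1 then give the result. For $s=0$, the upper bound $n$ is trivial.

Fix a finitely supported $P$, with optimum $\theta^*$ and optimal value $R^*$. For a solution $\theta$ with $R=\ell(\theta,P)>0$, put $\beta=(R^*/R)^{1/z}\in[0,1]$. We read $0/0$ as $0$. In (8), we write $\sigma_i=\sigma(y_i)$ and $\|\sigma\|_2=(\sum_i\sigma_i^2)^{1/2}$.

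For vectors $e_i$ of norm at most $1$ in a Euclidean space, orthogonality and Doob's $L_2$ inequality give
$$\mathbb E\Bigl|\sum_i\xi_i\sigma_ie_i\Bigr|\le\|\sigma\|_2,\qquad\mathbb E\max_J\Bigl|\sum_{i\le J}\xi_i\sigma_ie_i\Bigr|\le2\|\sigma\|_2.\tag{12}$$
We also use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors $\alpha_j$ such that $|c_j|\le\|\sum_ic_i\alpha_i\|$ for all $j$ and all scalars $c_i$.

### Proof of Theorem 7.1

*Rank condition.* Let $\phi=\{c_1,\dots,c_k\}$, and let $c_{i(x)}$ be a center nearest to $x$. Take $a_x$ to be the $i(x)$-th standard basis vector and $T_\theta=\mathrm{diag}(\mathrm{dist}(c_i,\theta))$. The triangle inequality gives Lemma 5.1(b) with $r=k$.

*Free points.* Take $k$ independent uniform points on a diameter of the ball.

*Sampling condition.* Now let the $c_i$ be the centers of $\theta^*$. Put $v_x=x-c_{i(x)}$ and $\pi_i=P\{x:i(x)=i\}$. Minkowski's inequality on cluster $i$ gives $\pi_i^{1/z}\mathrm{dist}(c_i,\theta)\le2R^{1/z}$. Hence $\mathrm{dist}(x,\theta)\le R^{1/z}\lambda(x)$, where
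$$\lambda(x)=2\pi_{i(x)}^{-1/z}+|v_x|/(R^*)^{1/z}.$$
Take $\sigma=\lambda^z$, so that $S=3^zk$ is valid. With $\bar v_x=v_x/((R^*)^{1/z}\lambda(x))$, we have $|\bar v_x|\le1$ and
$$g_\theta(x)=\min_{c\in\theta}\ \min\Bigl\{1,\ \Bigl|\frac{c_{i(x)}-c}{R^{1/z}\lambda(x)}+\beta\bar v_x\Bigr|^2\Bigr\}.$$

The left side of (8) is subadditive over the $k$ clusters. It is also subadditive under pointwise minima, by the identity $\min\{f,g\}=(f+g-|f-g|)/2$ and contraction, as in Biau et al. (2008). At the cost of a factor $k^2$, it suffices to treat the class
$$x\mapsto\min\{1,|b/\lambda(x)+\beta\bar v_x|^2\},\qquad b\in\mathbb R^d,\ \beta\in[0,1].$$

Write $b=|b|e$ with $|e|=1$, and put $t_x=\min\{2,|b|/\lambda(x)\}$. Replacing $b/\lambda(x)$ by $t_xe$ does not change the function, since both versions equal $1$ when $t_x=2$. By contraction, we may then drop the minimum with $1$. This leaves
$$t_x^2+2\beta t_x\langle e,\bar v_x\rangle+\beta^2|\bar v_x|^2.$$
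Order the sample by increasing $\lambda$. For every $b$, the values $t_x$ are nonincreasing in this order and lie in $[0,2]$. Summation by parts and (12) bound the contributions of the three terms by $8\|\sigma\|_2$, $8\|\sigma\|_2$ and $\|\sigma\|_2$. Thus (8) holds with $G=17k^2$. ∎

### Proof of Theorem 8.1

*Rank condition.* For $\phi=\mathbf U$, take $a_x=\mathbf U^\top x$ and $T_{\mathbf Z}=(\mathbf I-\mathbf Z\mathbf Z^\top)\mathbf U$. The vectors $(\mathbf I-\mathbf Z\mathbf Z^\top)x$ and $T_{\mathbf Z}a_x$ are at distance at most $|x-\mathbf U\mathbf U^\top x|$. This gives Lemma 5.1(b) with $r=k$.

*Free points.* Take $k$ independent uniform points on the unit sphere. They lie in a common $k$-dimensional subspace. The second property follows from $k<d$ and rotation invariance.

*Sampling condition.* Let $\Pi$ be the projection onto the optimal subspace, and put $v_x=x-\Pi x$. The coordinates of $x\mapsto\Pi x$ span a subspace of $L_z(P)$ of dimension at most $k$. Let $(\alpha_j)$ be an Auerbach basis of it, and write $\Pi x=\sum_j\alpha_j(x)p_j$ with $p_j\in\mathbb R^d$.

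Put $\mathbf N=\mathbf I-\mathbf Z\mathbf Z^\top$. The function $x\mapsto|\mathbf N\Pi x|$ has $L_z(P)$ norm at most $2R^{1/z}$. Take the inner product of $\mathbf N\Pi x$ with the unit vector along $\mathbf Np_j$. The Auerbach property then shows that $|\mathbf Np_j|\le2R^{1/z}$. Hence $|\mathbf Nx|\le R^{1/z}\lambda(x)$, where
$$\lambda(x)=2\sum_j|\alpha_j(x)|+|v_x|/(R^*)^{1/z}.$$
Take $\sigma=\lambda^z$, so that $S=(2k+1)^z$ is valid.

Put $\bar\alpha_x=2(\alpha_j(x))_j/\lambda(x)$ and $\bar v_x=v_x/((R^*)^{1/z}\lambda(x))$. The vector $e_x=(\bar\alpha_x,\bar v_x)$ has norm at most $1$. Let $\mathbf F$ have the columns $\mathbf Np_j/(2R^{1/z})$, each of norm at most $1$. Then
$$g_{\mathbf Z}(x)=|\mathbf F\bar\alpha_x+\beta\mathbf N\bar v_x|^2=\beta^2|\bar v_x|^2+\langle\mathbf Q,e_xe_x^\top\rangle,\qquad\mathbf Q=\begin{pmatrix}\mathbf F^\top\mathbf F&\beta\mathbf F^\top\mathbf N\\ \beta\mathbf N\mathbf F&-\beta^2\mathbf Z\mathbf Z^\top\end{pmatrix}.$$
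We have $\|\mathbf Q\|_F^2\le k^2+3k\le4k^2$. The Cauchy–Schwarz inequality and (12) give (8) with $G=2k+1$. ∎

### Proof of Theorem 9.1

*Rank condition.* For $x=(a,b)$, take $a_x=a$ and $T_\theta=(\theta-\phi)^\top$. The triangle inequality gives Lemma 5.1(b) with $r=d$.

*Free points.* Let $\omega_j$ consist of the $j$-th standard basis vector and an independent label that is uniform on $[0,1/(2\sqrt d)]$. The vector of labels is a feasible solution with zero loss.

*Sampling condition.* The residual functions $(a,b)\mapsto a^\top\theta-b$ lie in a subspace of $L_z(P)$ of dimension at most $d+1$. In an Auerbach basis $(\alpha_j)$ of this subspace, the residual of $\theta$ is $R^{1/z}\sum_jc_j\alpha_j$ with all $|c_j|\le1$. Take $\lambda=\sum_j|\alpha_j|$ and $\sigma=\lambda^z$, so that $S=(d+1)^z$ is valid.

With $e_x=(\alpha_j(x))_j/\lambda(x)$, we have $|e_x|\le1$ and $g_\theta(x)=\langle cc^\top,e_xe_x^\top\rangle$. Since $\|cc^\top\|_F\le d+1$, inequality (12) gives (8) with $G=d+1$. ∎
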